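# On the number of mistakes in All ε-Best Arms Identification

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem of returning all the ε-good arms of a Gaussian bandit when sampling can be interrupted at any time and the answer is scored by the number of misclassified arms. We prove two lower bounds and give one algorithm that matches them. The first bound holds even for an adaptive oracle that is told all the means, up to their order. Our algorithm knows neither the means nor the budget, yet it attains this bound on every instance and at every budget. It loses only factors arbitrarily close to one, a polylogarithmic number of mistakes, and a multiple of the number of arms in an explicit window around the threshold. The second bound shows that this window is the price of not knowing the largest mean: it is unavoidable in a local minimax sense, up to a polylogarithmic factor in the budget.

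## 1 Introduction

Consider $K$ arms with means $\mu_1\ge\dots\ge\mu_K$, presented in an unknown order. The All-ε problem of Mason et al. [MJTN20] asks for the set
$$G=\{a:\mu_a\ge\theta\},\qquad \theta=\mu_1-\varepsilon .$$
Al Marjani, Kocák and Garivier [AKG22] determined the cost of recovering $G$ exactly as the risk tends to zero. They also bounded from below the cost of locating the top arms, which matters at moderate risk.

In their drug screening experiment, both papers measure something else: the F1 score of the current estimate $\widehat G_t$ as sampling proceeds. Exact recovery says little about this curve. With evenly spread means it needs at least order $K^2$ samples, whereas most arms can be classified with order $K$. We therefore study the number of mistakes
$$M_t=|\widehat G_t\,\triangle\, G| .$$
How small can $M_t$ be on a given instance, and can one algorithm achieve this for all instances and all $t$?

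Earlier answers are partial even when $\theta$ is known. The algorithms of [TBPZ19, ODGP21] compete, up to a constant factor in the budget, with the static allocation minimizing a bound of the form $\sum_a e^{-cN_a(\mu_a-\theta)^2}$. This benchmark can require polynomially more samples than necessary (Section 2.3). For the probability of error at a fixed budget, no uniformly optimal algorithm exists in general [CL16, Deg23]. At fixed confidence, the permutation-averaged complexity is known up to constants for best arm identification [AKL26], and up to logarithms for finding one arm above a threshold [LC26].

Our contributions are the following.

- We define a curve $M^*(t)$ through a one-armed optimal stopping problem. It bounds from below the mistakes of every adaptive algorithm, including one that knows the means up to their order (Theorem 1).
- We give an anytime algorithm that attains $M^*$ up to a factor $1+O(\eta)$ in both mistakes and budget, for any small $\eta$. The remainder is a polylogarithmic term plus a multiple of the number $W$ of arms in a window around $\theta$ (Theorem 2). There is no assumption on gaps, margins or sparsity.
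- We prove that every algorithm makes order $W$ mistakes on the instance or on one of two explicit neighbours (Theorem 3).

Competing with an oracle that knows the unordered parameters is the aim of compound decision theory [Rob51, HR55]. With one observation per coordinate, polylogarithmic remainders are known for estimation [JZ09], and a random permutation is close to an independent sample [HN24]. Empirical Bayes tests with sequential components are studied in [Kar88]. With a known independent prior, pricing the samples decouples the arms [Whi88, XF13]. The difficulties here are that the oracle can use some arms to learn about others, and that our algorithm must learn the prior and the threshold out of the same budget.

Rewards are Gaussian with variance one, $\mu\in[0,1]^K$ and $\varepsilon\in(0,1)$. Section 2 states the bounds and the algorithm. Sections 3 and 4 describe its two estimation routines. The theorems are proved in the appendices.

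## 2 Lower bounds and matching anytime algorithm

The constants $C,c$ and those in $O(\cdot)$ are universal. We fix $\delta\in(0,1)$ and an accuracy $\eta$ below a small universal constant, with $1/\eta$ an integer. We write
$$\Gamma_t=\frac{C}{\eta}\log\frac{Kt}{\eta\delta}.$$
The instance $\pi(\mu)$ is $\mu$ with its arms permuted uniformly at random.

### 2.1 First lower bound

A *rule* $(\tau,d)$ treats a single arm. It consists of a bounded stopping time $\tau\ge0$ for that arm's rewards and a label $d\in\{0,1\}$ chosen at time $\tau$. Both may use independent randomness. If every arm is treated by the same rule, the expected numbers of mistakes and samples are
$$L(\tau,d)=\sum_a \mathbb P_{\mu_a}\big(d\ne \mathbf 1\{\mu_a\ge\theta\}\big),\qquad T(\tau)=\sum_a\mathbb E_{\mu_a}\tau .$$
For a price $\lambda>0$ per sample, define
$$R(\tau)=\min_dL(\tau,d),\qquad J_\lambda(\tau)=R(\tau)+\lambda T(\tau),\qquad V(\lambda)=\inf_\tau J_\lambda(\tau).$$
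Thus $V(\lambda)/K$ is the value of a Bayesian sequential test whose prior is the empirical distribution of the means. The *characteristic curve* and its rescalings are
$$M^*(t)=\sup_{\lambda>0}\big(V(\lambda)-\lambda t\big),\qquad M^*_\gamma(t)=\gamma M^*(t/\gamma)=\sup_{\lambda>0}\big(\gamma V(\lambda)-\lambda t\big).$$

**Theorem 1.** *Fix $\mu$ and $t\ge1$. Any algorithm, even one designed for $\mu$ and $t$, satisfies on $\pi(\mu)$, with probability at least $1-\delta$,*
$$M_t\ \ge\ M^*_{1-4\eta}(t)-\Gamma_t^3 .$$

Coordinating the arms therefore brings almost nothing. This suggests learning a good rule and lowering the price $\lambda$ over time.

### 2.2 Algorithm

Let $t_k=\eta^{-k}$. Epoch $k\ge1$ consists of the rounds in $(t_k,t_{k+1}]$. Its parameters are
$$b=t_{k-1},\qquad \ell=C_0\log(Kt_{k+1}/\delta),\qquad \Lambda=\ell/\eta,\qquad \bar n=\lfloor b/\Lambda^9\rfloor,$$
where $C_0$ is a large constant. The epoch is *skipped* if $b<2\Lambda^{10}$. In skipped epochs and before $t_1$, the algorithm idles and outputs an arbitrary set. To *idle* is to pull any arm and discard the reward.

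**Pilot.** Using at most $2b$ fresh samples, the algorithm computes a threshold $\hat\theta$ (Section 3) and a finite measure $\hat\rho$ that stands for the numbers $\mu_a-\hat\theta$ (Section 4). These samples are not used again. Put
$$\hat L(\tau,d)=\int\mathbb P_{\hat\theta+z}\big(d\ne\mathbf 1\{z\ge0\}\big)\,\hat\rho(dz),\qquad \hat T(\tau)=\int\mathbb E_{\hat\theta+z}[\tau]\,\hat\rho(dz).$$

**Sampling rule.** For a reward stream $X_1,X_2,\dots$, let $Y_n=\sum_{i\le n}(X_i-\hat\theta)$ and
$$\zeta=\min\{n:|Y_n|>\sqrt{2\ell n}\}\wedge\bar n .$$
Let $\hat d$ be the more probable label under the posterior formed from $\hat\rho$. For $\lambda_i=(1+\eta)^{-i}$, let $\sigma_i$ be the earliest stopping time minimizing $\hat L(\tau,\hat d)+\lambda_i\hat T(\tau)$ over $\tau\le\zeta$. It is given by backward induction on $(n,Y_n)$. Lowering the price enlarges the continuation region, so $0=\sigma_0\le\sigma_1\le\cdots$.

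Each arm has a list of rewards, kept across epochs, and a pointer $n_a$ into that list. Advancing the pointer costs a pull only when the list must be extended.

**Recommendation rule.** Let $n_a'$ be the final pointer of the previous epoch, or $0$ if that epoch was skipped. Arm $a$ receives the label $\hat d$ computed from the first $(n_a\vee n'_a)\wedge\zeta$ rewards of its list.

> **Algorithm 1: Sketch-and-Sweep**
>
> Draw independent tags $U_a$, uniform on $\{1,\dots,K\}$. In each epoch that is not skipped, do the following until its rounds run out.
>
> 1. Run the pilot, keeping the output unchanged. Reset all pointers to $0$.
> 2. For $i=1,2,\dots$ while $\lambda_i\ge\Lambda^{10}/b$, visit the arms in increasing order of tag and advance each pointer to $\sigma_i$.
> 3. Idle.

To state the guarantee, let $\Delta_a=\mu_1-\mu_a$. For $r>0$ define
$$S_a(r)=\sum_{c=1}^K\frac1{(r-\Delta_a)^2+(\mu_a-\mu_c)^2},\qquad \frac1{H(r)}=\sum_{a:\Delta_a<r}\frac1{S_a(r)} .$$
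We will see that $H(r)$ is the cost of discovering that some mean exceeds $\mu_1-r$. It decreases continuously and strictly from $\infty$ to $0$. Let $r(t)$ solve $H(r)=t$, and set
$$W(t)=\#\{a\ne1:\ -r(t)<\mu_a-\theta<t^{-1/2}\}.$$
The function $W$ is nonincreasing. Keeping in $S_a$ only the terms with $\Delta_c<r$ gives $H(r)\ge1/(2r^2)$. Hence $W(t)=K-1$ for $t<1/2$.

**Theorem 2.** *For every $\mu$, with probability at least $1-\delta$, Sketch-and-Sweep satisfies for all $t\ge1$*
$$M_t\ \le\ M^*_{1+C\eta}(t)+C\,W\big(t/\Gamma_t^{14}\big)+\Gamma_t^{14}.$$

Combine this with Theorem 1. For any $t\ge2$ and any oracle that knows the means up to their order, with probability at least $1-2\delta$,
$$M_t\le(1+O(\eta))\,M^{\rm oracle}_{t'}+O\big(W(t/\Gamma_t^{14})+\Gamma_t^{14}\big),\qquad t'=\lfloor(1-O(\eta))t\rfloor .$$

**Remark 1.** Take $\mu_a=1-(a-1)/K$ and $\varepsilon=1/2$. By Pinsker's inequality, a good arm and a bad arm within $\sqrt\lambda$ of $\theta$ together contribute a constant to $J_\lambda$. It follows that $M^*(t)\ge cK^2/t$ for $K\le t\le cK^2$. In this range $r(t)=O(t^{-1/2})$, so $W(t)=O(K/\sqrt t)$. Both remainders are therefore negligible for $K\le t\ll K^2/\Gamma_t^{14}$. Over this whole range, knowing the means and the threshold brings no first-order gain.

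**Remark 2.** We have $1-\mathrm{F1}=M_t/(|G|+|\widehat G_t|)$, and the denominator is within $M_t$ of $2|G|$. The comparison therefore transfers to $1-\mathrm{F1}$, with the same leading constant, when $M_t=o(|G|)$.

The proofs of Theorems 1 and 2 also cover the multiplicative threshold $(1-\varepsilon)\mu_1$. For a known threshold in $[0,1]$, they apply with $\hat\theta=\theta$ and the window $|\mu_a-\theta|<t^{-1/2}$.

### 2.3 Lower bound for an unknown maximum

The oracle knows $\theta$, and an ordinary algorithm does not. The window accounts for this difference.

**Theorem 3.** *Fix $\mu$ and $t\ge1$. Let $\mu^-$ be obtained by capping all means at $\mu_1-r(100t)$, and $\mu^+$ by adding $(100t)^{-1/2}$ to $\mu_1$. Every algorithm satisfies*
$$\max_{\nu\in\{\mu,\mu^-,\mu^+\}}\mathbb E_{\pi(\nu)}[M_t]\ \ge\ \tfrac18\,W(100t).$$

This theorem does not require the means to lie in $[0,1]$.

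**The maximum can be cheap or can dominate.** Fix $\varepsilon$ and let $\beta\ll\varepsilon$. Put half of the arms at $\mu_1$ and half at $\theta-\beta$. Then $H(\beta)=O(\beta^{-2})$, and $M^*(t)\le1$ for $t\ge CK\varepsilon^{-2}\log K$. Sketch-and-Sweep makes polylogarithmically many mistakes after $\widetilde O(K+\beta^{-2})$ samples. In contrast, the characteristic time of [AKG22] is at least $K/\beta^2$, and the static benchmark $\sum_ae^{-cN_a(\mu_a-\theta)^2}$ remains of order $K$ until $t$ is of order $K/\beta^2$.

Now lower all but one of the top arms by $2\beta$. The set $G$ is unchanged and the same bound on $M^*$ holds. However, $H(2\beta)\ge cK/\beta^2$. Until $t$ is of order $K/\beta^2$, every algorithm makes order $K$ mistakes on one of the three instances of Theorem 3.

## 3 Estimating the threshold: Search in random subsets

We work in one epoch that is not skipped. An event holds *with high probability* (w.h.p.) if it fails with probability at most $(Kt_{k+1}\ell)^{O(1)}e^{-\ell}$. For $C_0$ large, the failure probabilities of all the events used below sum to at most $\delta$ over all epochs.

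We use Bernstein's inequality in the following form. A sum $Z$ of independent variables in $[0,B]$ satisfies, with probability at least $1-2e^{-\ell}$,
$$|Z-\mathbb EZ|\le\eta\,\mathbb EZ+O(B\Lambda).\tag{1}$$

The routine uses the bracketing method of [KJ20]. A closely related guarantee appears in [LC26].

For each dyadic rate $p\in[1/K,1]$, keep each arm independently with probability $p$. On this subset, run UCB for $\lfloor b/\ell\rfloor$ pulls, with confidence radius $\sqrt{2\ell/n}$ after $n$ pulls. Take the largest lower confidence bound seen in any run, clip it to $[0,1]$, and subtract $\varepsilon$. This is $\hat\theta$.

**Lemma 4.** *W.h.p., $\theta-r(b/\Lambda^5)<\hat\theta\le\theta$.*

*Proof.* All confidence intervals are valid w.h.p., which gives $\hat\theta\le\theta$. Let $r=r(b/\Lambda^5)$. If $r>1$, the other inequality follows from the clipping, so assume $r\le1$.

Since $\sum_a1/a\le\ell$, some $j$ with $\Delta_j<r$ satisfies $S_j/j\le\ell H(r)$. Put
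$$i=\lceil j/2\rceil,\qquad g=r-\Delta_i,\qquad x_c=\max(g,\mu_i-\mu_c)^{-2}\in[1,g^{-2}].$$
Each term of $S_j$ with $i\le c\le j$ is at least $g^{-2}$, so $j/g^2\le2S_j$. Each term with $c>j$ is at least $x_c/2$. Hence $\sum_cx_c\le4S_j$.

Consider the smallest dyadic rate $p\ge\min(1,\ell/i)$. W.h.p. its subset contains one of the best $i$ arms. By (1), the sum of $x_c$ over the subset is $O(\Lambda S_j/j)$.

Suppose that no lower bound in this run exceeds $\mu_1-r=\mu_i-g$. The interval of a pulled arm $c$ then contains $\mu_i$, $\mu_i-g$ and $\mu_c$. So $c$ is pulled at most $1+8\ell x_c$ times. The run has length $O(\ell^2\Lambda H(r))=O(\ell^2b/\Lambda^4)$, which is less than $\lfloor b/\ell\rfloor$. This is a contradiction. ∎

## 4 Estimating the instance: A weighted sketch

The value $V(\lambda)$ cannot always be estimated within the budget, because a few good arms can hide among many slightly worse ones. But every affordable rule then treats those hidden arms in nearly the same way. We exploit this by estimating the losses of all rules *up to a common additive constant*.

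Subtract $\hat\theta$ from all rewards, and let $y_a=\mu_a-\hat\theta\in[-2,2]$. The routine has stages $s=0,\dots,\bar s$, where $2^{\bar s}$ is the largest power of two not exceeding $b/\Lambda^4$. Set
$$w_s=\sqrt{2\ell/2^s},\qquad m_s=\frac b{\ell2^s}\ge\frac{\Lambda^4}\ell .$$
Give each arm an independent priority, uniform on $(0,1)$, and let $p_{-1}=1$. Stage $s$ has three steps.

1. Choose the largest dyadic $p_s\le p_{s-1}$ such that at most $m_s$ unretired arms have priority at most $p_s$.
2. Pull each of these arms $2^s$ times, and let $\bar y$ be the mean of these new rewards.
3. If $|\bar y|\ge\Lambda w_s$ or $s=\bar s$, retire the arm and add to $\hat\rho$ an atom of mass $1/p_s$ at $z=w_s(\lfloor\bar y/w_s\rfloor-1)$.

At most $b$ samples are used. Halving a sampling rate in this way is standard in streaming [Gib01]. Refining only some arms to estimate a functional of their distribution appears in [WBHJT22].

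**Lemma 5.** *Let $\varphi\in[0,1]$ depend on the first $n$ rewards and on independent randomness. If $\ell\ge1$ and $\gamma=|y-z|\sqrt{n\ell}\le1$, then $\mathbb E_y\varphi\le e^{2\gamma}\mathbb E_z\varphi+e^{-\ell}$.*

*Proof.* Under $y$, the log-likelihood ratio has law $\mathcal N(v/2,v)$ with $v=\gamma^2/\ell$. It exceeds $v/2+\sqrt{2\ell v}$ with probability at most $e^{-\ell}$, and this level is at most $2\gamma$. ∎

**Lemma 6.** *W.h.p., there is a number $c_0$ such that every rule with $\tau\le\zeta$ satisfies*
$$|\hat T-T|=O(\eta T+1),\qquad |\hat L-L-c_0|=O\big(\eta L+W(b/\Lambda^5)+1+\Lambda^8T/b\big).$$

*Proof.* Assume the conclusion of Lemma 4. Generate in advance the rewards of every arm at every stage. W.h.p. each stage-$s$ mean is within $w_s$ of its expectation. Condition on such rewards.

These rewards determine, independently of the priorities, the stage $s_a$ at which arm $a$ would retire and the position $z_a$ of its atom. Let $A_s=\{a:s_a\ge s\}$. Then
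$$0\le y_a-z_a\le3w_{s_a},\qquad |z_a|\le3\Lambda w_s\quad\text{for }a\in A_s.\tag{2}$$
A *cell* is a nonempty class of arms sharing the same pair $(s_a,z_a)$. By (2), there are $O(\Lambda\ell)$ cells. Define $L^\circ,T^\circ$ like $\hat L,\hat T$, with a unit mass at each $z_a$ in place of $\hat\rho$.

**Step 1: rounding the means.** Let $\varphi\in[0,1]$ be determined at time $\tau$. We claim that
$$|\mathbb E_{y_a}\varphi-\mathbb E_{z_a}\varphi|=O(\eta\,\mathbb E_{y_a}\varphi+e^{-\ell}).\tag{3}$$
If $a$ retires with $|\bar y|\ge\Lambda w_{s_a}$, then $|y_a-z_a|\le4|y_a|/\Lambda$. Take $n=\lceil16\ell/y_a^2\rceil$. Under either mean, $\mathbb P(\zeta>n)\le e^{-\ell}$. For any other arm, $s_a=\bar s$, and we take $n=\bar n$. In both cases Lemma 5 applies to $\varphi\mathbf 1\{\tau\le n\}$ in both directions, with $\gamma=O(\eta)$. This proves (3).

The labels $\mathbf 1\{z_a\ge0\}$ and $\mathbf 1\{\mu_a\ge\theta\}$ differ only if $\hat\theta\le\mu_a<\theta+3w_{\bar s}$. Since $3w_{\bar s}<\sqrt{\Lambda^5/b}$, at most $W(b/\Lambda^5)+1$ arms are concerned. Apply (3) to $\tau/\bar n$ and to the error indicators. Using $K\bar ne^{-\ell}\le1$, we get
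$$|T^\circ-T|=O(\eta T+1),\qquad |L^\circ-L|=O\big(\eta L+W(b/\Lambda^5)+1\big).$$

**Step 2: subsampling the arms.** Apply (1) to the number of priorities below $p$ in each cell and in each $A_s$, for every dyadic $p\ge1/(2K)$. W.h.p. any such rate $p\le1/K$ is accepted at every stage, so all $p_s$ lie in this range.

The mass that $\hat\rho$ receives from a cell $D$ of stage $s$ can then be written as
$$|D|+\alpha_D+\alpha'_D,\qquad |\alpha_D|\le\eta|D|,\qquad|\alpha_D'|=O(\Lambda/p_s),$$
with $\alpha'_D=0$ if $p_s=1$. The terms $\alpha_D$ change $L^\circ$ and $T^\circ$ by a relative amount at most $\eta$.

**Step 3: the terms $\alpha'_D$.** Let $D$ be a cell at position $z$ and stage $s$, with $p_s<1$. Let $q\le s$ be the first stage with $p_q=p_s$. The rate $2p_s$ was rejected at stage $q$, so (1) gives $|A_q|\ge m_q/(8p_s)$.

Let $d_D$ be the majority value of $\mathbf 1\{z_a\ge0\}$ on $A_q$, and let $A'\subset A_q$ be the arms with this value. Then $1/p_s\le16|A'|/m_q$.

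Put $n=\lfloor2^q/(72\Lambda^2\ell^2)\rfloor$. Since $D\subset A_q$, (2) allows us to apply Lemma 5 to $z$, any $z_a$ with $a\in A'$, and the statistic $\varphi\mathbf 1\{\tau\le n\}+\mathbf 1\{\tau>n\}$. With Markov's inequality, this gives
$$\mathbb E_z\varphi\le e^2\big(\mathbb E_{z_a}\varphi+\Lambda^42^{-q}\,\mathbb E_{z_a}\tau\big)+e^{-\ell}.$$
Averaging over $A'$ yields
$$|\alpha'_D|\,\mathbb E_z\varphi=O\Big(\frac{\ell}{\Lambda^3}\Big(\sum_{a\in A'}\mathbb E_{z_a}\varphi+Ke^{-\ell}\Big)+\frac{\ell\Lambda^5T^\circ}{b}\Big).\tag{4}$$

Take $\varphi=\tau/\bar n$, multiply by $\bar n$, and sum over the $O(\Lambda\ell)$ cells. The contribution of the $\alpha'_D$ to $\hat T$ is $O(\eta T^\circ+1)$.

Next take $\varphi=\mathbf 1\{d\ne d_D\}$. The sum in (4) is then at most $L^\circ$. The error probability at $z$ equals $\mathbb E_z\varphi$ if $D$ has label $d_D$, and $1-\mathbb E_z\varphi$ otherwise. Let $c_0$ be the sum of $\alpha'_D$ over the cells of the second kind. It does not depend on the rule. By (4), the contribution of the $\alpha'_D$ to $\hat L$ is
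$$c_0+O(\eta L^\circ+1+\Lambda^8T^\circ/b).$$
Together with Steps 1 and 2, this proves the lemma. ∎

## 5 Conclusion

The number of mistakes in the All-ε problem is governed by two quantities. One is the curve $M^*$, which a single anytime algorithm attains with leading constant one. The other is the window $W$, which measures the cost of searching for the maximum.

The logarithmic powers are not optimized, and the bounds are not informative for a few hundred arms. They also say nothing once the oracle makes only polylogarithmically many mistakes. The term $W$ is matched only up to a constant factor, and a polylogarithmic factor in the budget. The exact trade-off when $M^*$ and $W$ are comparable remains open.

## A Proof of Theorem 1

Replacing the permutation directly by independent draws can cost order $K$ in log-probability. We first simulate the bandit from a game with only polylogarithmically many types, in which this replacement is cheap. The simulation combines Doeblin's splitting with the idea of treating the beginning of each reward stream separately [SJR17, AKG22].

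In this appendix, $\ell=\log(32Kt/(\eta\delta))$ and $\kappa=\eta/(10\ell)$. Subtract $\theta$ from all rewards, so that the means $y_a$ lie in $(-1,1)$. Let $Y_n$ denote the partial sums of a stream. Fix $\lambda>0$.

**Step 1: types.** Split $[-1,0)$ and $[0,1]$ into a total of $B=O(\ell^2/\eta)$ intervals $I_j$, with points $z_j\in I_j$ such that
$$|y-z_j|\le\kappa\max(|z_j|,t^{-1/2})\quad\text{for }y\in I_j.$$
An arm has *type* $j$ if its mean is in $I_j$. Let $k_j$ be the number of such arms. Define
$$n_j=\min\big(t,\lfloor8\ell/z_j^2\rfloor+1\big),\qquad E_j=\{|Y_n-nz_j|\le\sqrt{2\ell n}\ \text{ for all }n\le n_j\}.$$
For $y\in I_j$, let $P_y$ be the law of the first $n_j$ rewards. Put $Q_j=P_{z_j}(\cdot\mid E_j)$.

We have $n_j(y-z_j)^2\le9\kappa^2\ell$. Hence $|\log(dP_y/dP_{z_j})|\le5\kappa\ell=\eta/2$ on $E_j$. Also $P_{z_j}(E_j^c)\le2te^{-\ell}\le\eta/2$. Using Lemma 5 for the last inequality, we obtain
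$$P_y\ge(1-\eta)Q_j,\qquad P_y(\cdot\cap E_j)\le(1+\eta)Q_j,\qquad P_y(E_j^c)\le16te^{-\ell}.\tag{5}$$

The *sign test* stops when $|Y_n|>\sqrt{2\ell n}$ and labels the arm by the sign of $Y_n$. On $E_j$, it gives no wrong label up to time $n_j$. If $n_j<t$, it also stops by time $n_j$ on $E_j$.

**Step 2: simulation.** By (5), we can generate $\pi(\mu)$ as follows. Mark each position independently with probability $\eta$. Consider a position holding an arm of mean $y$ and type $j$. Its first $n_j$ rewards have law $Q_j$ if it is unmarked, and law $(P_y-(1-\eta)Q_j)/\eta$ if it is marked. Its later rewards are independent $\mathcal N(y,1)$.

In the *typed game*, a player makes at most $t$ requests for rewards and then labels the positions.

- A marked position is *exposed* from the start.
- An unmarked position of type $j$ is exposed when its reward number $n_j+1$ is requested.
- At exposure, the player is told the type and receives no further rewards from that position.

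The cost $c_i$ of position $i$ is $\lambda$ times the number of rewards received from it, plus $1$ if it ends unexposed and mislabelled.

A player can simulate the given algorithm exactly. When a position is exposed, the player assigns it a uniformly chosen unused arm of its type, and generates the rest of its stream privately. This gives the correct joint law. Indeed, conditionally on all types, marks and unmarked prefixes, the assignment of arms within each type is uniform. If no unused arm is available, the player stops arbitrarily; this never happens under $\pi(\mu)$. The resulting player satisfies
$$\sum_ic_i\le M_t+\lambda t.$$

**Step 3: independent types.** Let $\mathbb Q$ be the law of the typed game when the types are independent, with probabilities $k_j/K$. The true law is $\mathbb Q$ conditioned on the counts being $(k_j)$. This vector is a mode of the multinomial distribution, so its probability is at least $(K+1)^{-B}$.

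Let $\phi$ be the supremum of $\mathbb E_{\mathbb Q}e^{-\eta^2c_1}$ over strategies that interact only with position $1$. Then
$$\mathbb E_{\mathbb Q}\exp\Big(-\eta^2\sum_ic_i\Big)\le\phi^K.\tag{6}$$
To see this, let $\Phi_i$ be the best conditional expectation of $e^{-\eta^2c_i}$ attainable from the current state of position $i$ alone, with at most $t$ requests to it in total.

Under $\mathbb Q$, the positions are independent given the history. A request changes only one $\Phi_i$, and cannot increase it in conditional expectation. So $\prod_i\Phi_i$ is a supermartingale with initial mean $\phi^K$. At the end, it dominates the conditional expectation of $\prod_ie^{-\eta^2c_i}$. This proves (6). Similar potentials are used for direct product theorems [Dru12].

**Step 4: one position.** Fix a strategy for one position, with cost $c$, and let $h=1/\eta$. Build a rule for a real arm by running the strategy as if the position were unmarked and unexposed. Interrupt it in two cases:

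- If the sign test stops, use its label.
- If the strategy requests reward number $n+1$ with $\lambda(n+1)>h$, stop and guess.

Let $c'$ be $\lambda$ times the length of this rule, plus its error indicator. Always $c'\le h+1$.

Compare the two procedures on a prefix in $E_j$. The rule ends before exposure. In the second kind of interruption, the requested reward would have been charged, so $c>h$. In all other cases $c'\le c$. Hence $c'\le(1+\eta)\min(c,h)$.

We have $16Kte^{-\ell}(h+1)\le1$. So (5) gives
$$V(\lambda)\le\sum_a\mathbb E_{y_a}c'\le\frac{(1+\eta)^2}{1-\eta}\,K\,\mathbb E_{\mathbb Q}\min(c,h)+1.$$
Since $e^{-\eta^2c}\le1-\eta^2(1-\eta/2)\min(c,h)$, it follows that
$$\phi^K\le\exp\big(-\eta^2((1-4\eta)V(\lambda)-1)\big).$$

**Step 5: conclusion.** Apply Markov's inequality to (6), and then condition on the counts. With probability at least $1-\delta$,
$$M_t+\lambda t\ge(1-4\eta)V(\lambda)-1-\frac{B\log(K+1)+\log(1/\delta)}{\eta^2}.$$
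The last term is $O(\ell^3/\eta^3)$. Choosing $\lambda$ to attain the supremum in $M^*_{1-4\eta}(t)$ within $1$ proves the theorem. ∎

## B Proof of Theorem 3

By relabelling the arms at random, we may assume that the algorithm is symmetric [SJR17]. Let $N_a(s)$ be the number of pulls of $a$ up to round $s$. The next lemma is a multiplicative version of the swap inequalities in [SJR17, AKG22]; see also [LC26].

**Lemma 7.** *For a symmetric algorithm, any arms $a,c$ and any $g>0$,*
$$\mathbb E_\mu\min\big(g^2N_a(t),1\big)\le19\big(g^2+(\mu_a-\mu_c)^2\big)\,\mathbb E_\mu N_c(t).$$

*Proof.* The case $a=c$ is trivial. Otherwise let $D=|\mu_a-\mu_c|$, and let $\mu'$ be $\mu$ with the two means exchanged. Let $Z_s$ be the log-likelihood ratio of $\mu$ to $\mu'$ after $s$ rounds, and put $\sigma=\min\{s:|Z_s|>1\}\wedge t$.

Exchanging the two labels in a history changes $Z$ into $-Z$ and preserves $\sigma$. By symmetry, $\mathbb E_{\mu'}N_a(\sigma)=\mathbb E_\mu N_c(\sigma)$. Each pull up to $\sigma$ is chosen while $Z\le1$. A change of measure therefore gives
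$$\mathbb E_\mu N_a(\sigma)\le e\,\mathbb E_\mu N_c(\sigma).$$

Let $N=N_a(\sigma)+N_c(\sigma)$. Under $\mu$, $Z_\sigma$ is the sum of $D^2N/2$ and a stopped martingale with second moment $D^2\mathbb EN$. Markov's and Chebyshev's inequalities give $\mathbb P(|Z_\sigma|>1)\le5D^2\mathbb EN$. Finally,
$$\min(g^2N_a(t),1)\le g^2N_a(\sigma)+\mathbf 1\{|Z_\sigma|>1\}.$$
Take expectations and use $5(1+e)\le19$. ∎

Let $r=r(100t)$, and let $g_a=r-\Delta_a$ for the arms with $\Delta_a<r$. Apply Lemma 7 with $g=g_a$, divide by $g_a^2+(\mu_a-\mu_c)^2$, and sum over $c$. This gives
$$\mathbb E_\mu\min(g_a^2N_a(t),1)\le19t/S_a(r).$$
Hence $X=\sum_{a:\Delta_a<r}g_a^2N_a(t)$ satisfies $\mathbb E_\mu\min(X,1)\le19t/H(r)=0.19$.

Interrupt the run just before any pull that would make the running value of $X$ exceed $1$. Under $\mu$, this happens with probability at most $0.19$. The Kullback–Leibler divergence between the interrupted runs under $\mu$ and $\mu^-$ is at most $0.19/2$. By Pinsker's inequality, the full runs are at total variation distance at most $0.19+\sqrt{0.19}/2<1/2$.

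The divergence between the runs under $\mu$ and $\mu^+$ is at most $1/200$. Their distance is therefore also below $1/2$.

Every arm with $\theta-r<\mu_a<\theta$ becomes good in $\mu^-$. Every arm $a\ne1$ with $\theta\le\mu_a<\theta+(100t)^{-1/2}$ becomes bad in $\mu^+$. So one of the two neighbours changes at least $W(100t)/2$ labels. For each such arm, the error probabilities under $\mu$ and that neighbour sum to at least $1/2$. Summing over these arms proves the theorem. ∎

## C Proof of Theorem 2

The following lemma shows that samples taken under one estimated prior are not wasted under the next.

**Lemma 8.** *For $\lambda\le\lambda'$ and bounded stopping times $\sigma,\sigma'$,*
$$J_\lambda(\sigma\vee\sigma')\le J_\lambda(\sigma)+\frac\lambda{\lambda'}\big(J_{\lambda'}(\sigma')-V(\lambda')\big),\qquad \frac\lambda{\lambda'}V(\lambda')\le V(\lambda).$$

*Proof.* Both $R(\tau)$ and $T(\tau)$ are $K$ times the expectation of an adapted process at time $\tau$, under the empirical prior. For $R$, this process is the smaller of the two posterior label probabilities. Hence
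$$J_\lambda(\sigma\vee\sigma')+J_\lambda(\sigma\wedge\sigma')=J_\lambda(\sigma)+J_\lambda(\sigma').$$
Let $u=T(\sigma')-T(\sigma\wedge\sigma')$ and $v=R(\sigma\wedge\sigma')-R(\sigma')$. More observations cannot increase the Bayes risk, so $v\ge0$. Therefore
$$J_\lambda(\sigma\vee\sigma')-J_\lambda(\sigma)=\lambda u-v\le\frac\lambda{\lambda'}(\lambda'u-v)\le\frac\lambda{\lambda'}\big(J_{\lambda'}(\sigma')-V(\lambda')\big).$$
The second claim follows from $(\lambda/\lambda')J_{\lambda'}\le J_\lambda$. ∎

The pilots are independent of the tags and of the streams that feed the lists. Condition on all pilots, and assume that the conclusions of Lemmas 4 and 6 hold for each of them.

Let $t$ be a round of epoch $k$ that is not in its pilot. The symbols $b,\ell,\Lambda$ refer to epoch $k$. The previous epoch has pilot budget $\eta b\ge\eta^3t$, and its value of $\Lambda$ lies in $[\Lambda/2,\Lambda]$.

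If either epoch is skipped, then $t\le\Lambda^{13}$. In that case $W(t/\Lambda^{14})=K-1$ and the bound is trivial. The same holds for $t\le t_1$. Otherwise put $\overline W=W(t/\Lambda^8)+1$, which bounds the window terms of both epochs.

**Step 1: truncation and labels.** Take any bounded stopping time $\tau$, with its optimal label. When $\zeta<\tau$, replace this label by the sign of $Y_\zeta$. A new mistake requires one of three events:

- the mean lies in $[\hat\theta,\theta)$;
- $Y$ crosses the wrong boundary, which has probability at most $\bar ne^{-\ell}$;
- $\tau>\bar n$.

By Markov's inequality,
$$R(\tau\wedge\zeta)\le R(\tau)+O\big(\overline W+\Lambda^9T(\tau)/b\big).\tag{7}$$
The label $\hat d$ minimizes $\hat L(\tau\wedge\zeta,\cdot)$. Apply Lemma 6 to it and to the optimal label. The constant $c_0$ cancels, and
$$L(\tau\wedge\zeta,\hat d)\le(1+O(\eta))R(\tau)+O\big(\overline W+\Lambda^9T(\tau)/b\big).\tag{8}$$

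**Step 2: each sweep is nearly optimal.** Let $\lambda_i\in[\Lambda^{10}/b,1]$, so that $\Lambda^9/b\le\eta\lambda_i$. Compare $\sigma_i$ with $\tau\wedge\zeta$, where $\tau$ nearly attains $V(\lambda_i)$. Lemma 6 and (7) give
$$J_{\lambda_i}(\sigma_i)\le(1+O(\eta))V(\lambda_i)+O(\overline W).\tag{9}$$

For $i\ge1$ and $0\le u\le K$, let $\sigma_{i,u}$ equal $\sigma_i$ if the tag is at most $u$, and $\sigma_{i-1}$ otherwise. Since $V(\lambda_{i-1})\le(1+\eta)V(\lambda_i)$, this mixture also satisfies (9). So do the corresponding stopping times $\sigma'_{i',u'}$ of the previous epoch, at price $\lambda_{i'}$.

**Step 3: merging two epochs.** Set
$$\tau=\sigma_{i,u}\vee\sigma'_{i',u'},\qquad \lambda=\min(\lambda_i,\lambda_{i'}).$$
Lemma 8 gives $J_\lambda(\tau)\le(1+O(\eta))V(\lambda)+O(\overline W)$. Since $\lambda\ge c\Lambda^{10}/b$, inequality (8) yields
$$L(\tau\wedge\zeta,\hat d)+\lambda T(\tau)\le(1+O(\eta))V(\lambda)+O(\overline W).\tag{10}$$

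**Step 4: the actual run.** There are $O(K^2\Lambda^2)$ tuples $(i,u,i',u')$. For each tuple, the outcomes of $\tau$ and its label are independent across arms, and $\tau=O(b/\Lambda^9)$. W.h.p., (1) holds for the total mistakes and the total length under every tuple. W.h.p., each tag is also shared by only $O(\ell)$ arms.

At time $t$, the current state and the final state of the previous epoch determine one such tuple. Except for the arms carrying one of two tags, we have $n_a\vee n_a'=\tau$. Therefore
$$M_t\le(1+\eta)L(\tau\wedge\zeta,\hat d)+O(\Lambda),\qquad \sum_a(n_a\vee n'_a)\le(1+\eta)T(\tau)+O(\eta t).$$

We now account for the $t$ rounds.

- The rounds before epoch $k-1$ and the two pilots total $O(\eta t)$.
- The sweeps of the two epochs use at most $\sum_a(n_a\vee n_a')$ rounds.
- If either epoch has idled, it has reached its last price. Then $\lambda\le2\Lambda^{10}/(\eta b)$, so $\lambda t\le\Lambda^{13}$.

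Combining these facts with (10), we obtain in all cases
$$M_t+(1-O(\eta))\lambda t\le(1+O(\eta))V(\lambda)+O(\overline W+\Lambda^{13}).$$
By the definition of $M^*_\gamma$, which is nonnegative,
$$M_t\le M^*_{1+O(\eta)}(t)+O(\overline W+\Lambda^{13}).$$

Finally, during the pilot of epoch $k$ the output is that of round $t_k\ge t/(1+2\eta)$. The bound at $t_k$ gives the bound at $t$ after adjusting the constants. Since $\Lambda=O(\eta^{-1}\log(Kt/(\eta\delta)))$, the theorem follows. ∎
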